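\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\bL}{\boldsymbol L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Local Corrections to the Commute Distance in Neighborhood Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On large neighborhood graphs, the commute distance collapses to a function of the two endpoint degrees. The amplified commute distance of von Luxburg, Radl and Hein subtracts this function in order to expose the geometry of the data. We determine whether this remedy works, and whether any other local remedy can. A second-order expansion shows that the amplified distance collapses as well. In dimension $d\ge3$, the number of sample points that a correction must inspect around each endpoint has the threshold $n^{(2d-4)/(3d-4)}$. Below it, all query points asymptotically rank the data in the same order, whatever the correction. Above it, a suitable correction recovers a Green's function. Sparse nearest neighbor graphs in two dimensions are an exception: there the centered amplified distance has an explicit and informative limit.
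\end{abstract}

\section{Introduction}

The commute distance between vertices $i$ and $j$ of a connected graph is the expected time for a random walk to travel from $i$ to $j$ and back. It equals the volume of the graph times the effective resistance \cite{chandra},
\begin{equation}
R_{ij}=(e_i-e_j)^\top \bL^\dagger(e_i-e_j),
\end{equation}
where $\bL^\dagger$ is the pseudoinverse of the graph Laplacian. Since $R_{ij}$ accounts for all paths between its endpoints, it is a popular dissimilarity for clustering, ranking and recommendation \cite{fouss}.

Von Luxburg, Radl and Hein \cite{lost,hitting} found that this dissimilarity fails on graphs built from large samples. If $k_i$ is the degree of vertex $i$, then $R_{ij}\approx1/k_i+1/k_j$, which carries no information about the relative position of $i$ and $j$. As a remedy, \cite{lost} introduced the \emph{amplified commute distance}
\begin{equation}\label{eq:amp}
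S_{ij}=R_{ij}-\frac1{k_i}-\frac1{k_j}+\frac{2\cdot\mathbf 1\{i\sim j\}}{k_ik_j}.
\end{equation}
They showed that it is a squared Euclidean distance and supported it with experiments. It remains in use, for example in topological data analysis on nearest neighbor graphs \cite{damrich}.

To our knowledge, it has not been established whether \eqref{eq:amp} escapes the degeneracy it was designed to remove. The results of \cite{lost,hitting} bound $S_{ij}$ from above but do not identify its limit. Later theory extended the degeneracy of hitting times to directed graphs \cite{hashimoto}, and studied replacements such as $p$-resistances \cite{alamgir} and Laplace transformed hitting times \cite{hashimoto}. The dependence of commute times on geometry in sparse graphs was recently examined by simulation \cite{rupchin}. There is also a broader question. If subtracting inverse degrees is not enough, one might hope to succeed with a better statistic of the two neighborhoods.

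We answer both questions, for degrees down to just above $\log n$. We first compute the leading term of $S_{ij}$, which again depends only on the degrees. Our main result then finds, for $d\ge3$, how much of the sample any additive correction must see. The answer is a power of $n$ that does not depend on the degree: $n^{2/5}$ points when $d=3$, $n^{1/2}$ when $d=4$, and close to $n^{2/3}$ in high dimensions. Finally, we show that \eqref{eq:amp} does succeed on two-dimensional nearest neighbor graphs, and we identify the distance it measures.

\section{Commute Distance Setup and Basic Expansion}\label{sec:setup}

We work on the flat torus $\T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Four sample points are singled out to serve as two queries and two candidates.

\begin{assumption}\label{as:data}
The density $p$ on $\T^d$ is fixed, smooth and positive. The sample consists of independent draws $X_1,\dots,X_4$ from $p$, together with an independent Poisson process of intensity $np$. The degree parameter $k=k_n$ satisfies $k/\log n\to\infty$ and $k/n\to0$.
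\end{assumption}

\begin{definition}[Neighborhood Graphs]
Let $v_d$ be the volume of the unit ball and let $\eps=(k/(v_dn))^{1/d}$. The $\eps$-graph joins two sample points if their distance is at most $\eps$. The $k$NN graph joins them if either is among the $k$ nearest neighbors of the other. Both graphs are unweighted and have no loops.
\end{definition}

The following definition, named after \cite{lost}, describes degeneracy through rankings. It is therefore unaffected by centering, scaling or any other increasing transformation.

\begin{definition}[Lost in Space]
A dissimilarity $D$ is lost in space if
\[
P\{(D_{13}-D_{14})(D_{23}-D_{24})>0\}\to1 .
\]
\end{definition}

In words, two independent queries almost always agree on which candidate is closer. Our first result gives the term that follows $1/k_i+1/k_j$. Let $\eta$ be the uniform density on the unit ball, and set
\[
\gamma_n=4\log(1/\eps)\quad(d=2),\qquad
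\gamma_n=\frac{v_d}{(2\pi)^d}\int_{\mathbb R^d}\frac{\hat\eta(\xi)^2}{1-\hat\eta(\xi)}\,d\xi\quad(d\ge3).
\]
For $d\ge3$ this is a finite positive constant.

\begin{theorem}\label{thm:second}
Under Assumption \ref{as:data}, fix $\beta>0$ and consider either graph. With probability tending to one, uniformly over pairs of sample points at distance at least $\beta$,
\[
S_{ij}=R_{ij}-\frac1{k_i}-\frac1{k_j}=(1+o(1))\,\gamma_n\Big(\frac1{k_i^2}+\frac1{k_j^2}\Big).
\]
\end{theorem}

Amplification thus exchanges one function of the degrees for another. On the $\eps$-graph, $k_i/k\to p(X_i)$. Both $S_{13}-S_{14}$ and $S_{23}-S_{24}$, multiplied by $k^2/\gamma_n$, then converge to $p(X_3)^{-2}-p(X_4)^{-2}$. This proves the following.

\begin{corollary}
If $p(X_1)$ has no atoms, then the amplified commute distance on the $\eps$-graph is lost in space for every $d\ge2$.
\end{corollary}

On the $k$NN graph, $k_i/k\to1$, so Theorem \ref{thm:second} says that all separated pairs are nearly equidistant. Their ranking is decided by smaller terms, which we study next.

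\section{Further Limits via Green's Functions}\label{sec:green}

Define the conductivity
\begin{equation}\label{eq:a}
a=\frac{p^2}{2(d+2)v_d}\quad(\eps\text{-graph}),\qquad a=\frac{p^{1-2/d}}{2(d+2)v_d}\quad(k\text{NN graph}).
\end{equation}
Let $g(x,\cdot)$ be the solution of $-\dv(a\nabla g)=\delta_x-1$ on $\T^d$ with integral zero. The geometry enters the commute distance through $g$.

\begin{proposition}\label{prop:green}
In the setting of Theorem \ref{thm:second}, there are random vertex terms $\alpha_i$ such that, with the same uniformity,
\[
R_{ij}=\alpha_i+\alpha_j-2k^{-2}\eps^{d-2}\big(g(X_i,X_j)+o(1)\big).
\]
\end{proposition}

Related continuum limits are known for Poisson learning at larger bandwidths \cite{bungert} and for the spectrum of homogeneous point clouds \cite{armstrong}. We give a direct proof because we also need moment bounds for the edge increments of the graph Green's function. These increments are the entries of the pseudoinverse of the incidence matrix, whose norms Rosen and Xu \cite{rosen} use to control the effect of noise in convex clustering. Here they control the effect of sampling noise on $\alpha_i$.

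To expose the last term in Proposition \ref{prop:green}, a correction must predict $\alpha_i$ very accurately. We allow it far more information than the graph provides.

\begin{definition}[Local Correction]
A corrected commute distance with window size $m$ is a dissimilarity $D_{ij}=R_{ij}-f_i-f_j$. Here $f_i$ is a measurable function of $X_i$ and of the sample points within distance $(m/n)^{1/d}$ of $X_i$. The function may depend on $n$, $k$, $m$ and $p$.
\end{definition}

The window contains on the order of $m$ points. With high probability, it determines the $h$-hop neighborhood of $i$ whenever $kh^d=o(m)$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:data}, let $d\ge3$, $m/k\to\infty$ and $m/n\to0$. Consider the $\eps$-graph, or the $k$NN graph with $k=o(n^{2/(d+2)})$. Put
\[
m_*=n^{(2d-4)/(3d-4)}.
\]
\begin{enumerate}
\item[(a)] If $m/m_*\to0$, then every corrected commute distance with window size $m$ is lost in space.
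\item[(b)] If $m/m_*\to\infty$, then some corrected commute distance with window size $m$ satisfies $k^2\eps^{2-d}D_{12}\to-2g(X_1,X_2)$ in probability. It is not lost in space.
\end{enumerate}
\end{theorem}

The exponent has a simple interpretation. The shell just outside the window holds about $m$ points, so its conductance has relative fluctuations of order $m^{-1/2}$. Its resistance is $(n/m)^{(d-2)/d}$ times larger than the geometric term. The product of these two factors equals one at $m=m_*$.

The proof of (a) uses the perturbation method for fluctuation lower bounds \cite{chatterjee}: we insert too few points to be detected, but enough to move $\alpha_i$. The proof of (b) combines a variance inequality with fourth moments of the gradient, as in quantitative homogenization \cite{gloria}.

\subsection{Limits for Nearest Neighbor Graphs}

We return to the amplified distance. For $d\ge3$ we have $n^{2/(d+2)}\le m_*$. Applying Theorem \ref{thm:main}(a) with a window size between $k$ and $m_*$ gives the next result.

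\begin{corollary}
Under Assumption \ref{as:data}, let $d\ge3$ and $k=o(n^{2/(d+2)})$. For every $p$, the amplified commute distance on the $k$NN graph is lost in space.
\end{corollary}

In two dimensions the conductivity \eqref{eq:a} of the $k$NN graph is the constant $1/(8\pi)$, and the conclusion is reversed.

\begin{theorem}\label{thm:plane}
Under Assumption \ref{as:data}, let $d=2$ and $k=o(\sqrt n)$. There are constants $c_n$ such that, on the $k$NN graph,
\[
k^2S_{12}-c_n\to2\log p(X_1)+2\log p(X_2)-2g(X_1,X_2)
\]
in probability. In particular, $S$ is not lost in space.
\end{theorem}

Here $g(x,y)=-4\log|x-y|+c_0+O(|x-y|^2)$. Up to a constant and an error $O(|x-y|^2)$, the limit is therefore
\[
8\log\big(|x-y|\,p(x)^{1/4}p(y)^{1/4}\big).
\]
The argument of this logarithm is proportional to the Euclidean distance divided by the geometric mean of the two neighborhood radii. That ratio is the locally scaled distance of self-tuning spectral clustering \cite{zelnik}.

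\section{Discussion and Future Directions}

For $d\ge3$, the degeneracy of the commute distance cannot be attributed to the endpoint degrees alone. Sampling noise outweighs the geometric signal at every scale up to $m_*$ points. At polylogarithmic degree, a successful correction must therefore look a polynomial number of hops away. Nonlocal differences avoid the problem, since the vertex terms in Proposition \ref{prop:green} cancel from $R_{13}-R_{14}-R_{23}+R_{24}$.

The correction in Theorem \ref{thm:main}(b) uses $p$ and the coordinates, and its role is to show that the lower bound is sharp. We do not know whether the same threshold can be reached from the adjacency matrix alone. We have also not treated bounded degrees, domains with boundary, or the finer behavior of $k$NN graphs with $k\gtrsim n^{2/(d+2)}$.

\appendix
\section{Proofs of main results}

Implicit constants depend only on $d$ and on bounds for $p$, $1/p$ and the derivatives of $p$. The lemmas do not use $\int p=1$. Throughout, $n$ is large.

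We dilate space by $N=1/\eps$. The vertices become $x_i=NX_i$, on a torus of side $N$, and the intensity becomes $k\rho/v_d$ with $\rho(x)=p(\eps x)$. Put $r=1$ for the $\eps$-graph and $r=\rho^{-1/d}$ for the $k$NN graph. In both cases \eqref{eq:a} reads $a=\rho^2r^{d+2}/(2(d+2)v_d)$. We write $F^*(x)$ for the supremum of $|F|$ over a ball of constant radius about $x$.

\subsection{Proof of Theorem \ref{thm:second}}

We first transfer the graph to the continuum, in the manner of \cite{burago,trillos}. Choose $s\to0$ with $N/s$ an integer and $ks^{d+2}/\log n\to\infty$. Tile the torus by cubes of side $s$, and put $\theta=s+1/N$. A configuration is \emph{regular} if each cube contains $1\pm s$ times its expected number of Poisson points. By Chernoff's bound this holds, even with $s/4$ in place of $s$, with probability $1-n^{-\omega(1)}$.

On a regular configuration, a ball $B(x,t)$ with $t\lesssim1$ contains $k(\rho(x)t^d+O(\theta))$ points. Hence vertices at distance below $r-C\theta$ are adjacent, and those at distance above $r+C\theta$ are not. Also $k_i=k\rho(x_i)r(x_i)^d(1+O(\theta))$.

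Divide each cube into pieces of equal volume, one for each of its vertices. Let $\hat\rho=v_d/(k\,|\text{piece}|)$ on each piece, so that $\hat\rho=\rho+O(\theta)$. Set $K(x,y)=v_d^{-2}\hat\rho(x)\hat\rho(y)$ if the pieces of $x$ and $y$ belong to equal or adjacent vertices, and $K(x,y)=0$ otherwise. Define
\[
Lu(x)=\int K(x,y)(u(x)-u(y))\,dy,\qquad \cE(u,v)=\int v\,Lu,\qquad\cE(v)=\cE(v,v).
\]
We identify functions on vertices with functions that are constant on pieces. For these, $\cE(v)=k^{-2}v^\top\bL v$. Let $K_0(x,y)=v_d^{-2}\rho(z)^2\mathbf 1\{|x-y|\le r(z)\}$, where $z$ is the midpoint of $x$ and $y$. Then
\begin{equation}\label{eq:kernel}
\sup_x\int|K-K_0|(x,y)\,dy\lesssim\theta .
\end{equation}

Let $r_0=2+2\max r$ and $\cD v(x)=\min_c\|v-c\|_{L^2(B(x,r_0))}$. Since $K\gtrsim1$ at short distances, subdividing segments gives
\[
\cD v(x)^2\asymp\iint_{B(x,r_0)^2}K(y,z)(v(y)-v(z))^2\,dy\,dz,\qquad \cE(v)\asymp\int(\cD v)^2 .
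\]
If $r_0$ is replaced by another constant, the resulting function is $\lesssim\int_{B(x,C)}\cD v$, by chaining overlapping balls. We will also use the identity
\begin{equation}\label{eq:cacc}
\cE(\zeta v)=\cE(v,\zeta^2v)+\tfrac12\iint K(x,y)v(x)v(y)(\zeta(x)-\zeta(y))^2,
\end{equation}
which holds for any symmetric kernel.

\begin{lemma}\label{lem:schur}
Let $H$ be a symmetric kernel that vanishes for $|x-y|>r_0$, and let $h(x)=\int|H(x,y)|\,dy$. Then
\[
\iint|H(x,y)|\,|u(x)-u(y)|\,|v(x)-v(y)|\lesssim\int h^*\,\cD u\,\cD v .
\]
\end{lemma}

\begin{proof}
Subtracting the mean of $u$ on $B=B(z,r_0)$ gives $\iint_{B^2}|H|(u(x)-u(y))^2\le4h^*(z)\cD u(z)^2$. Apply the Cauchy--Schwarz inequality on $B^2$ and integrate over $z$.
\end{proof}

Let $P_i$ be the uniform distribution on the neighbors of $i$. Let $\bar P$ give each vertex the volume of its piece divided by $N^d$. Spread over the pieces, these measures have densities $P_i(x)$ and $N^{-d}$. Define
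\[
Lu_i=P_i-N^{-d},\qquad\int u_i=0,\qquad A_{ij}=\cE(u_i,u_j)=P_j(u_i).
\]
The equation shows that $u_i$ is constant on pieces. From $\bL e_i=k_i(e_i-P_i)$ we obtain $S_{ij}=(P_i-P_j)^\top\bL^\dagger(P_i-P_j)$, that is,
\begin{equation}\label{eq:SA}
k^2S_{ij}=A_{ii}+A_{jj}-2A_{ij}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:second}]
Assume the configuration is regular. Let $\cE_i$ be the form whose kernel is $K_0$ with $\rho$ and $r$ frozen at their values $\rho_i,r_i$ at $x_i$. Let $\eta_i$ be the uniform density on $B(x_i,r_i)$. Let $z_i$ have mean zero and satisfy $\cE_i(z_i,v)=\int(\eta_i-N^{-d})v$ for all $v$.

We have $1-\hat\eta(\xi)\sim|\xi|^2/(2d+4)$ at zero and $\hat\eta(\xi)^2\lesssim|\xi|^{-d-1}$ at infinity. Summing over nonzero $\xi\in(2\pi/N)\mathbb Z^d$,
\begin{gather*}
\cE_i(z_i)=\frac{v_d}{\rho_i^2r_i^dN^d}\sum_\xi\frac{\hat\eta(r_i\xi)^2}{1-\hat\eta(r_i\xi)}=\frac{(1+o(1))\gamma_n}{(\rho_ir_i^d)^2},\\
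\frac{\|z_i\|_2^2}{N^2}\lesssim N^{-d-2}\sum_\xi\hat\eta(r_i\xi)^2(1+|\xi|^{-4})=o(\gamma_n).
\end{gather*}
Apply \eqref{eq:cacc} for $\cE_i$, with a cutoff that vanishes on $B(x_i,\kappa N/4)$ and equals one outside $B(x_i,\kappa N/2)$. This gives
\[
\int_{|x-x_i|>\kappa N}(\cD z_i)^2\lesssim(\kappa N)^{-2}\|z_i\|_2^2+N^{-d/2}\|z_i\|_2=o(\gamma_n),
\]
provided $\kappa\to0$ slowly enough.

The difference between the kernels of $\cE$ and $\cE_i$ has absolute row integrals $O(\theta+\kappa)$ on $B(x_i,2\kappa N)$ and $O(1)$ elsewhere. By Lemma \ref{lem:schur}, $(\cE-\cE_i)(z_i,v)=o(\sqrt{\gamma_n})\|\cD v\|_2$. Moreover, $P_i-\eta_i$ has integral zero, support within distance $O(1)$ of $x_i$, and $L^2$ norm $O(\sqrt\theta)$. Testing the two equations with $u_i-z_i$ therefore gives $\cE(u_i-z_i)=o(\gamma_n)$.

It follows that $A_{ii}=(1+o(1))\gamma_nk^2/k_i^2$. For separated pairs, $|A_{ij}|\lesssim\int\cD z_i\,\cD z_j+o(\gamma_n)=o(\gamma_n)$. Now use \eqref{eq:SA}.
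\end{proof}

\subsection{Proof of Proposition \ref{prop:green}}

Configurations in this subsection are regular. Fix a smooth radial probability density $\sigma$ supported in the unit ball, and let $\sigma_\ell(x)=\ell^{-d}\sigma(x/\ell)$.

We use three classical facts about $-\dv(a\nabla)$ with smooth positive $a$; see, for example, \cite[Chapter VI]{stein}. They are invariant under our dilation.
\begin{itemize}
\item Derivatives of $g(x,y)$ of total order $j\ge1$ are $O(|x-y|^{2-d-j})$.
\item Near the diagonal, $|\nabla_yg(x,y)|\asymp|x-y|^{1-d}$ and $g\to+\infty$.
\item The map $F\mapsto\nabla U$ defined by $\dv(a\nabla U)=\dv F$ is bounded on $L^q$ for $1<q<\infty$. Its kernel is $O(|x-y|^{-d})$ off the diagonal.
\end{itemize}

\begin{lemma}\label{lem:consistent}
For $\varphi\in C^2$, put $Q=(\theta|\nabla\varphi|+|\nabla^2\varphi|)^*$. Then $|L\varphi|\lesssim Q$, and for every $v\in L^2$,
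\[
\Big|\cE(\varphi,v)-\int a\nabla\varphi\cdot\nabla(\sigma*v)\Big|\lesssim\int Q\,\cD v .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:kernel}, $h\mapsto K(x,x+h)$ is within $O(\theta)$ in $L^1$ of an even function. Taylor's formula gives the first claim.

Let $V=\sigma*v$. Both $|\nabla V(x)|$ and $\|v-V\|_{L^2(B(x,1))}$ are $O(\cD v(x))$. The first claim therefore bounds $\cE(\varphi,v-V)$ as required. In $\cE(\varphi,V)$ we may replace $K$ by $K_0$, using Lemma \ref{lem:schur}. Writing increments of $V$ as line integrals then gives $\int\nabla V\cdot J$, where
\[
J(z)=\frac12\int_0^1\!\!\int K_0(z-th,z+(1-t)h)\big[\varphi(z+(1-t)h)-\varphi(z-th)\big]h\,dh\,dt .
\]
Freeze the kernel at $z$ and use $\int_{|h|\le r}hh^\top dh=v_dr^{d+2}I/(d+2)$. The result is $J=a\nabla\varphi+O(Q)$.
\end{proof}

The next lemma transfers the continuum $L^q$ estimate to the graph by perturbation, an idea due to Meyers \cite{meyers}. Put
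\[
q=2d,\qquad w(t)=\theta t^{1-d}+t^{1/2-d}.
\]
Note that $w(t)=o(t^{1-d})$ when $n,t\to\infty$.

\begin{lemma}\label{lem:cz}
Write $|x|$ for the distance to a fixed point. If $|\cE(e,v)|\le\int w(1+|x|)\,\cD v$ for all $v$, then
\[
\Big(t^{-d}\int_{t\le1+|x|\le2t}(\cD e)^q\Big)^{1/q}\lesssim w(t)\qquad(t\ge1).
\]
\end{lemma}

\begin{proof}
Let $M$ and $\ell$ be large constants to be chosen. In this proof only $C'$ may depend on them. Define
\[
\|F\|_w=\max_{t=M\ell,\,2M\ell,\,4M\ell,\dots}\frac1{w(t)}\Big(t^{-d}\int_{t\le M\ell+|x|<2t}|F|^q\Big)^{1/q}.
\]
Taking root mean squares over balls of radius $O(M\ell)$ is bounded for this norm. So is the map $F\mapsto\nabla U$ above. To see this, use its $L^q$ bound on neighboring annuli and its kernel bound on the others, together with the dyadic estimate
\[
\sum_{t'\le t}(t'/t)^dw(t')+\sum_{t'\ge t}w(t')\lesssim w(t).
\]

Put $U=\sigma_\ell*\sigma*e$ and $H(x)^2=\avg_{B(x,M\ell)}(\cD e)^2$. Given a smooth $\psi$, apply Lemma \ref{lem:consistent} with $\varphi=\sigma_\ell*\psi$ and $v=e$. Here $Q\lesssim(\theta+1/\ell)\avg_{B(x,C\ell)}|\nabla\psi|$. Commuting $a$ with the convolution gives an error with coefficient $O(\ell/N)$. Using the hypothesis to bound $\cE(\varphi,e)$, we find
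\[
\Big|\int a\nabla\psi\cdot\nabla U\Big|\lesssim\int|\nabla\psi|\,\Big[M^{d/2}(\theta\ell+1/\ell)H+C'w(M\ell+|x|)\Big].
\]
By the Hahn--Banach theorem, $\dv(a\nabla U)=\dv F$ for some $F$ bounded pointwise by a multiple of the bracket. Hence
\begin{equation}\label{eq:cz1}
\|\nabla U\|_w\lesssim M^{d/2}(\theta\ell+1/\ell)\|H\|_w+C'.
\end{equation}

Next apply \eqref{eq:cacc} to $e-c$, with a cutoff at scale $M\ell$ about $x$. The hypothesis and Young's inequality give, for every constant $c$,
\[
H(x)^2\lesssim(M\ell)^{-2}\avg_{B(x,CM\ell)}(e-c)^2+C'w(M\ell+|x|)^2 .
\]
Write $e-c=(U-c)+(e-U)$, with $c$ the local mean of $U$. In root mean square over comparable balls, the first part is $O(M\ell)$ times $\nabla U$, by Poincar\'e's inequality. The second is $O(\ell)$ times $\cD e$. Thus
\begin{equation}\label{eq:cz2}
\|H\|_w\lesssim\|\nabla U\|_w+M^{-1}\|H\|_w+C'.
\end{equation}
Choose $M$, then $\ell$, then $n$ large. Since $\|H\|_w$ is finite, \eqref{eq:cz1} and \eqref{eq:cz2} give $\|H\|_w\le C'$. Finally, $\cD e\le C'H$.
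\end{proof}

Let $\varphi_i$ be the mean-zero solution of $-\dv(a\nabla\varphi_i)=\sigma(\cdot-x_i)-N^{-d}$. For a large constant $C_1$, define the local error
\[
\iota_i(x)=w(1+|x-x_i|)+\osc_{B(x,C_1)}(u_i-\varphi_i).
\]

\begin{lemma}\label{lem:green}
For every vertex $i$ and every $t\ge1$,
\begin{equation}\label{eq:iota}
\Big(t^{-d}\int_{t\le1+|x-x_i|\le2t}\iota_i^q\Big)^{1/q}\lesssim w(t).
\end{equation}
For fixed $\beta>0$, uniformly over $|x-x_i|\ge\beta N$,
\begin{equation}\label{eq:far}
u_i(x)=\varphi_i(x)+o(N^{2-d})=N^{2-d}\big(g(X_i,\eps x)+o(1)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $e=u_i-\varphi_i$ and measure $|x|$ from $x_i$. We have $|\nabla^j\varphi_i|\lesssim(1+|x|)^{2-d-j}$ for $j=1,2$. By Lemma \ref{lem:consistent},
\[
\cE(e,v)=\int\big(P_i-(\sigma*\sigma)(\cdot-x_i)\big)v+O\Big(\int w(1+|x|)\,\cD v\Big).
\]
The first term is $O(\int_{B(x_i,C)}\cD v)$, so Lemma \ref{lem:cz} applies to a constant multiple of $e$. Lemma \ref{lem:consistent} also gives $|Le|\lesssim w(1+|x|)$. Since $K$ is bounded and $\int K(x,y)\,dy\asymp1$,
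\[
|e(x)-c|\lesssim\|e-c\|_{L^2(B(x,r_0))}+|Le(x)|
\]
for every $c$. Hence $\iota_i(x)\lesssim w(1+|x|)+\int_{B(x,C)}\cD e$, which proves \eqref{eq:iota}.

Since $q>d$, Morrey's inequality bounds the oscillation of $\sigma*e$ on the annulus $1+|x|\asymp t$ by $O(tw(t))$. We take the last annulus to be the complement of $B(x_i,N/8)$. On each annulus, \eqref{eq:iota} also gives $|e-\sigma*e|\lesssim t^{d/q}w(t)\le tw(t)$. Chain the annuli and use $\int e=0$. For $|x|\ge\beta N$ this yields, with dyadic sums,
\[
|e(x)|\lesssim\sum_{\beta N/2\le t\lesssim N}tw(t)+\sum_{t\lesssim N}(t/N)^d\,tw(t)=O_\beta(Nw(N))=o(N^{2-d}).
\]
The second equality in \eqref{eq:far} holds because $g$ is smooth off the diagonal.
\end{proof}

Proposition \ref{prop:green} follows from \eqref{eq:SA}, \eqref{eq:far} and $A_{ij}=P_j(u_i)$, with $\alpha_i=1/k_i+A_{ii}/k^2$.

\subsection{Proof of Theorem \ref{thm:main}}

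We first find the effect of inserting one point $y$, and mark quantities after the insertion by a prime. The insertion adds $O(k)$ edges at $y$. In the $k$NN graph, each vertex that acquires $y$ as a nearest neighbor also drops its former $k$th neighbor, which may delete an edge. For $b\in\mathbb R^d$ define
\[
\Delta_y(b)=\frac1k\sum_{\{j,l\}\text{ added}}(b\cdot(x_j-x_l))^2-\frac1k\sum_{\{j,l\}\text{ deleted}}(b\cdot(x_j-x_l))^2 .
\]
On regular configurations, $\Delta_y(b)$ is $O(|b|^2)$ and depends only on the points within distance $O(1)$ of $y$. We set it to zero if the cubes in that region are not regular. We take $C_1$ large enough that $B(y,C_1/2)$ contains all changed edges.

\begin{lemma}\label{lem:insert}
Suppose the configuration is regular before and after the insertion, and $t=|y-x_i|\ge C_1$. With $\iota=\iota_i(y)$,
\[
k(A_{ii}'-A_{ii})=-\Delta_y(\nabla\varphi_i(y))+O\big(\iota(t^{1-d}+\iota)\big).
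\]
In particular, $k|A_{ii}'-A_{ii}|\lesssim(t^{1-d}+\iota)^2$.
\end{lemma}

\begin{proof}
Extend $u=u_i$ to the new vertex by the average over its neighbors. The oscillation of $u$ near $y$ is $O(\Omega)$, where $\Omega=t^{1-d}+\iota$. Note that $\theta\Omega+N^{-d}\lesssim\iota$. Let $\mu=P_i-\bar P$. Completing the square in $A'_{ii}=\max_v\{2\mu'(v)-\cE'(v)\}$ gives
\begin{equation}\label{eq:square}
A_{ii}'-A_{ii}=2(\mu'-\mu)(u)-(\cE'-\cE)(u)+\sup_v\frac{\nu(v)^2}{\cE'(v)},
\end{equation}
where $\nu(v)=(\mu'-\mu)(v)-(\cE'-\cE)(u,v)$.

The measure $P_i$ is unchanged, and $\bar P$ moves mass $O(N^{-d}/k)$ within one cube. The first term of \eqref{eq:square} is therefore $O(\iota\Omega/k)$.

The signed measure $\nu$ has total mass zero, is supported near $y$, and has total variation $O(\Omega/k)$. Each deleted edge has length $r+O(\theta)$, so only $O(\theta k)$ edges change at any old vertex. At $y$ the edge terms cancel, by the choice of $u(y)$. Thus every atom of $\nu$ is $O(\iota/k)$. The Cauchy--Schwarz inequality and the local bound on $\cD v$ show that the last term of \eqref{eq:square} is $\lesssim k\sum_j\nu(\{j\})^2\lesssim\iota\Omega/k$.

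Finally, on the old vertices near $y$, the function $u$ is within $O(\iota)$ of an affine function with slope $\nabla\varphi_i(y)$. The same holds at $y$, because its neighbors have centroid $y+O(\theta)$. Hence $k(\cE'-\cE)(u)=\Delta_y(\nabla\varphi_i(y))+O(\iota\Omega)$.
\end{proof}

\begin{lemma}\label{lem:mean}
For the $\eps$-graph on a regular configuration, $\Delta_y(b)=(\rho(y)/(d+2)+o(1))|b|^2$. For the $k$NN graph on the Poisson process, if $k=o(N^2)$, then uniformly in $y$,
\[
\E\Delta_y(b)=\Big(\frac{(d-2)\,r(y)^2}{2d(d+2)}+o(1)\Big)|b|^2 .
\]
\end{lemma}

The condition $k=o(N^2)$ is the same as $k=o(n^{2/(d+2)})$.

\begin{proof}
On a regular configuration, the added edges contribute $(\rho r^{d+2}/(d+2)+O(\theta))|b|^2$. This proves the first claim. For the $k$NN graph this contribution is $(r^2/(d+2)+o(1))|b|^2$.

Near $y$, the process has squared Hellinger distance $O(k/N^2)=o(1)$ from a homogeneous process of intensity $k/(v_dr^d)$, where $r=r(y)$. We may therefore compute the deleted part for the homogeneous process, using Mecke's formula \cite[Theorem 4.1]{last}.

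Let a vertex at $x$ have $k$th neighbor $x'=x+T\vartheta$ with $|\vartheta|=1$. Then $\Gamma=k(T/r)^d$ has the Gamma$(k)$ law, so $T\to r$ in probability. The vertex drops $x'$ exactly when $|x-y|<T$. Let $Z$ be the number of other points in $B(x',T)\setminus B(x,T)$ minus the number in $B(x,T)\setminus B(x',T)$. Before the insertion, $x$ is the $(k+Z)$th neighbor of $x'$. Outside the event $Z=0$, the dropped edge is thus deleted exactly when $Z>0$, and is counted once.

Let $\pi_d$ be the fraction of a ball occupied by either of the two regions. Given $\Gamma$, the counts are independent Poisson$(\pi_d\Gamma)$ and Binomial$(k-1,\pi_d)$ variables. So $Z/\sqrt k$ has a centered nondegenerate normal limit, $P(Z=0)\to0$ and $P(Z>0)\to1/2$. By rotation invariance, $\vartheta$ is uniform and independent of $(T,Z)$. Integrating over $x$, the deleted part has mean $(r^2/(2d)+o(1))|b|^2$. Subtract it from the added part.
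\end{proof}

For the rest of the paper we condition on distinct values of $X_1,\dots,X_4$. The unconditional statements follow by dominated convergence. In dilated units the window has radius $t\asymp(m/k)^{1/d}$, so $t\to\infty$ and $t=o(N)$. Direct substitution gives
\begin{equation}\label{eq:ratio}
\frac{k^{-1/2}t^{2-3d/2}}{N^{2-d}}\asymp\Big(\frac{m_*}m\Big)^{(3d-4)/(2d)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let
\[
F=A_{33}-A_{44}+k^2(1/k_3-1/k_4-f_3+f_4).
\]
By Proposition \ref{prop:green}, both $k^2(D_{13}-D_{14})$ and $k^2(D_{23}-D_{24})$ equal $F+O(N^{2-d})$ with probability tending to one. It suffices to show that $P(|F|\le BN^{2-d})\to0$ for each fixed $B$.

The shell $\mathcal A=\{2t\le|x-x_3|\le3t\}$ contains $\Lambda\asymp kt^d$ points on average. By \eqref{eq:ratio}, we can choose integers $I\to\infty$ with
\[
I=o(\sqrt\Lambda),\qquad N^{2-d}=o(It^{2-2d}/k).
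\]
Fix an integer $J$. Insert independent points $Y_1,\dots,Y_{JI}$ one at a time, each with density proportional to $\rho$ on $\mathcal A$. Let $F_l$ be the value of $F$ after $l$ insertions. Shifting a Poisson$(\Lambda)$ variable by $l$ changes its law by $O(l/\sqrt\Lambda)$ in total variation. Each $F_l$ therefore has the law of $F$, up to $o(1)$.

Each cube receives $O(\sqrt k\,s^d)=o(ks^{d+1})$ new points on average, and $ks^{d+1}/\log n\to\infty$. By Chernoff's bound, all intermediate configurations are regular with probability tending to one. On this event the insertions do not change $k_3$, $k_4$, $f_3$ or $f_4$.

Apply Lemma \ref{lem:insert} at each step, and average over $Y_l$ given the preceding regular configuration. By \eqref{eq:iota}, the error term for $kA_{33}$ has mean absolute value $O(w(t)t^{1-d})=o(t^{2-2d})$. The shell lies at distance $\asymp N$ from $x_4$. By \eqref{eq:iota} and H\"older's inequality, the change in $kA_{44}$ has mean absolute value $O((N/t)N^{2-2d})=o(t^{2-2d})$. Hence, for $1\le j\le J$,
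\begin{equation}\label{eq:block}
k(F_{(j-1)I}-F_{jI})=\sum_{l=(j-1)I+1}^{jI}\Delta_{Y_l}(\nabla\varphi_3(Y_l))+o_P(It^{2-2d}).
\end{equation}

We claim that the sum is at least $cIt^{2-2d}$ with probability tending to one, for a constant $c>0$. On $\mathcal A$ we have $|\nabla\varphi_3|\asymp t^{1-d}$, so for the $\eps$-graph this follows at once from Lemma \ref{lem:mean}.

For the $k$NN graph, take $l\ne l'$ and condition on $Y_l$ and $Y_{l'}$. Since $t\to\infty$, the regions that determine the two summands are disjoint with probability $1-o(1)$. Each region holds $\asymp k$ Poisson points and, on average, $o(\sqrt k)$ other inserted points. The two local configurations are thus within $o(1)$ in total variation of independent Poisson processes. Multiply the summands by $t^{2d-2}$, so that they are bounded. By Lemma \ref{lem:mean} and $d\ge3$, their conditional means are bounded below by a positive constant. After these means are subtracted, their pairwise covariances are $o(1)$. Chebyshev's inequality proves the claim.

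By \eqref{eq:block} and the choice of $I$, with probability tending to one at most one of $F_I,F_{2I},\dots,F_{JI}$ lies in $[-BN^{2-d},BN^{2-d}]$. Therefore $J\,P(|F|\le BN^{2-d})\le1+o(1)$. Since $J$ was arbitrary, the proof is complete.
\end{proof}

For the remaining proofs, let $A$ be the value of $A_{11}$ for the Poisson process together with $x_1$ alone. Set $A=0$ on irregular configurations, so that $0\le A\lesssim\log n$. By Lemma \ref{lem:insert} and \eqref{eq:far}, inserting $x_2,x_3,x_4$ changes $A$ by $O(N^{4-2d}/k)=o(N^{2-d})$ with probability tending to one.

Let $\partial_yA$ be the change in $A$ when $y$ is inserted. For a bounded function of a Poisson process with finite intensity measure $\lambda$, the Poincar\'e inequality and the perturbation formula \cite[Theorems 18.7 and 19.1]{last} state that
\begin{equation}\label{eq:poisson}
\Var A\le\int\E(\partial_yA)^2\,\lambda(dy),\qquad
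\frac d{d\tau}\E_{\lambda_\tau}A=\int\E_{\lambda_\tau}\partial_yA\,(\lambda_1-\lambda_0)(dy),
\end{equation}
where $\lambda_\tau=(1-\tau)\lambda_0+\tau\lambda_1$. Configurations that are irregular before or after the insertion contribute $n^{-\omega(1)}$ to these integrals, and we omit them.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\hat A$ be the conditional expectation of $A$ given the points in the window. Apply the Poincar\'e inequality to the process outside the window. Lemma \ref{lem:insert} and \eqref{eq:iota}, with $q\ge4$, give
\[
\E(A-\hat A)^2\lesssim\frac1k\,\E\int_{|y-x_1|>t}\big(|y-x_1|^{1-d}+\iota_1(y)\big)^4dy\lesssim\frac{t^{4-3d}}k .
\]
By \eqref{eq:ratio}, $A-\hat A=o_P(N^{2-d})$. The window determines $k_1$ on regular configurations. We may therefore take $f_1=1/k_1+\hat A/k^2$, and use the same function at every vertex. Proposition \ref{prop:green} gives the stated limit.

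Since $g\to+\infty$ on the diagonal, the two queries disagree in the limit when $X_3$ is close to $X_1$ and $X_4$ is close to $X_2$. This has positive probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plane}}

\begin{proof}
We show that $A$ concentrates, reduce its mean to the homogeneous case, and then use scale invariance. Since $a=1/(8\pi)$, the function $g$ is the same for all intensities considered below.

\emph{Concentration.} Lemma \ref{lem:insert} does not cover $|y-x_1|<C_1$, where $P_1$ may change. Let $\Xi$ be the number of vertices whose $k$th neighbor is $x_1$. At most $\Xi+2$ edges at $x_1$ change. In \eqref{eq:square}, the measures $\mu'-\mu$ and $\nu$ then have total variation $O((1+\Xi)/k)$ and atoms $O(1/k)$, while $u$ has local oscillation $O(1)$. Hence $k|\partial_yA|\lesssim1+\Xi$ for these $y$.

On regular configurations $\Xi\lesssim\theta k$, because the vertices counted lie at distance $r+O(\theta)$ from $x_1$. Let $M(z)$ be the expected number of points in $B(z,|z-x_1|)$. Along a ray from $x_1$, its derivative is $\asymp k|z-x_1|$. Mecke's formula gives
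\[
\E[\Xi;\text{regular}]\lesssim k\int_{|z-x_1|\le C}e^{-M(z)}\frac{M(z)^{k-1}}{(k-1)!}\,dz\lesssim1 .
\]
So $\E[\Xi^2;\text{regular}]\lesssim\theta k$. Using Lemma \ref{lem:insert} and \eqref{eq:iota} for the other $y$, we obtain $\Var A\lesssim\theta+1/k\to0$ from \eqref{eq:poisson}.

\emph{Freezing the density.} Interpolate linearly between the constant $\rho(x_1)$ and $\rho$. By \eqref{eq:poisson}, the derivative of $\E A$ along this path is at most a constant times
\[
\int\frac{|y-x_1|}N\,\big|\E\,k\,\partial_yA\big|\,dy
\]
in absolute value. By the preceding bounds, a dyadic annulus of radius $t$ contributes $O(t/N)$. The ball $B(x_1,\beta N)$ thus contributes $O(\beta)$.

Outside this ball, apply Lemma \ref{lem:insert}. The main term has expectation $o(N^{-2})$ by Lemma \ref{lem:mean}, because $d=2$. The error term integrates to $O_\beta(Nw(N))=o(1)$. Letting $\beta\to0$, we conclude that replacing $\rho$ by the constant $\lambda=p(X_1)$ changes $\E A$ by $o(1)$.

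\emph{Scaling.} For small fixed $\beta$, define
\[
A^\beta=\max\{2P_1(v)-\cE(v):\ v=0\text{ at all vertices outside }B(x_1,\beta N)\}.
\]
The maximizer $v^\beta$ is nonnegative and satisfies $\cE(v^\beta,\cdot)=P_1-h$, where $h$ is a probability measure on the vertices just outside the ball. Take a vertex $j$ at distance about $N/4$ from $x_1$. Computing $\cE(v^\beta,u_1-u_j)$ in two ways gives
\[
A^\beta=A-A_{1j}-h(u_1)+h(u_j).
\]
By \eqref{eq:far}, on regular configurations,
\begin{equation}\label{eq:dirichlet}
A=A^\beta+4\log(1/\beta)+c_0+O(\beta)+o(1).
\end{equation}

On regular configurations, $A^\beta$ depends only on the points in $B(x_1,2\beta N)$. The $k$NN graph is invariant under translations and dilations. Up to $o(1)$ in total variation, $A^\beta$ for $\rho\equiv\lambda$ therefore has the same law as $A^{\beta\sqrt\lambda}$ for $\rho\equiv1$ and $x_1=0$.

Let $c_n/2$ be the value of $\E A$ for $\rho\equiv1$ and $x_1=0$. Apply \eqref{eq:dirichlet} and concentration to both homogeneous processes, and let $\beta\to0$. For $\rho\equiv\lambda$ this gives $\E A=c_n/2+2\log\lambda+o(1)$.

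Together, the three steps show that $A_{11}=c_n/2+2\log p(X_1)+o_P(1)$, and likewise for $A_{22}$. The limit follows from \eqref{eq:SA} and \eqref{eq:far}. As in Theorem \ref{thm:main}(b), the singularity of $g$ shows that $S$ is not lost in space.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{alamgir} M. Alamgir and U. von Luxburg, \emph{Phase transition in the family of $p$-resistances}, NIPS, 2011.

\bibitem{armstrong} S. Armstrong and R. Venkatraman, \emph{Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds}, arXiv preprint, 2023.

\bibitem{bungert} L. Bungert, J. Calder, M. Mihailescu, K. Houssou, and A. Yuan, \emph{Convergence rates for Poisson learning to a Poisson equation with measure data}, arXiv preprint, 2024.

\bibitem{burago} D. Burago, S. Ivanov, and Y. Kurylev, \emph{A graph discretization of the Laplace--Beltrami operator}, J. Spectr. Theory, 4 (2014).

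\bibitem{chandra} A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, \emph{The electrical resistance of a graph captures its commute and cover times}, Comput. Complexity, 6 (1996).

\bibitem{chatterjee} S. Chatterjee, \emph{A general method for lower bounds on fluctuations of random variables}, Ann. Probab., 47 (2019).

\bibitem{damrich} S. Damrich, P. Berens, and D. Kobak, \emph{Persistent homology for high-dimensional data based on spectral methods}, NeurIPS, 2024.

\bibitem{fouss} F. Fouss, A. Pirotte, J.-M. Renders, and M. Saerens, \emph{Random-walk computation of similarities between nodes of a graph with application to collaborative recommendation}, IEEE Trans. Knowl. Data Eng., 19 (2007).

\bibitem{trillos} N. Garc\'ia Trillos and D. Slep\v cev, \emph{Continuum limit of total variation on point clouds}, Arch. Ration. Mech. Anal., 220 (2016).

\bibitem{gloria} A. Gloria and F. Otto, \emph{An optimal variance estimate in stochastic homogenization of discrete elliptic equations}, Ann. Probab., 39 (2011).

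\bibitem{hashimoto} T. Hashimoto, Y. Sun, and T. Jaakkola, \emph{From random walks to distances on unweighted graphs}, NIPS, 2015.

\bibitem{last} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{meyers} N. G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa, 17 (1963).

\bibitem{rosen} S. Rosen and J. Xu, \emph{Affinity graph connectivity in convex clustering}, arXiv:2605.24673, 2026.

\bibitem{rupchin} F. O. Rupchin and P. J. Mucha, \emph{Effective resistances and commute times in sparse random geometric graphs}, arXiv:2606.14895, 2026.

\bibitem{stein} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.

\bibitem{lost} U. von Luxburg, A. Radl, and M. Hein, \emph{Getting lost in space: Large sample analysis of the commute distance}, NIPS, 2010.

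\bibitem{hitting} U. von Luxburg, A. Radl, and M. Hein, \emph{Hitting and commute times in large random neighborhood graphs}, J. Mach. Learn. Res., 15 (2014).

\bibitem{zelnik} L. Zelnik-Manor and P. Perona, \emph{Self-tuning spectral clustering}, NIPS, 2004.

\end{thebibliography}

\end{document}
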